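# Policy Performance Bounds of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods replace the return of a candidate policy with a surrogate that can be estimated on-policy, and their guarantees depend on a bound for the surrogate's error. Achiam et al. (2017) bounded this error by an average divergence between policies, for a surrogate of degree one. The known bound for Taylor surrogates of higher degree takes a maximum over states and requires steps of size $O(1-\gamma)$.

We prove an average-divergence bound at every degree $k$, with the theorem of Achiam et al. as the case $k=1$. Suppose that the policy ratio is within $\alpha$ of one in the on-policy $L^k$ norm, $k\ge2$, and let $\theta=\alpha^2/(1-\gamma)$. An explicit surrogate of degree $k$ then has normalized error at most $6\,(40\theta/(1+40\theta))^{k/2}$, for every step size and without mixing assumptions. Up to the two absolute constants, no polynomial surrogate of degree $k$ does better. Neither does any estimator that uses at most $2^{1/(1-\gamma)}$ on-policy trajectories.

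## 1. Introduction

A reinforcement learning agent that must respect safety constraints has to judge a new policy $\pi'$ before running it, using data from its current policy $\pi$. Constrained Policy Optimization (CPO; Achiam et al., 2017) does this with a surrogate that is linear in $\pi'$. Its main theorem bounds the surrogate's error by a divergence *averaged* over the states that $\pi$ visits. The average matters because an algorithm can estimate and constrain it.

Measure errors in units of $\epsilon/(1-\gamma)$, where $\gamma$ is the discount factor and $\epsilon$ is the advantage scale in that theorem. If action probabilities change by a relative amount $\alpha$, the theorem gives an error of order $\alpha/(1-\gamma)$. Later work has refined the penalty, but such refinements have a limit. As we show, the true error of any linear surrogate can be of order $\min(1,\sqrt\theta)$, where $\theta=\alpha^2/(1-\gamma)$.

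We pass this limit by raising the degree of the surrogate while keeping an averaged penalty.

- Theorem 1 gives an error of $(O(\theta))^{k/2}$ at degree $k\ge2$, for any critic. It needs only the $k$-th on-policy moment of the one-step policy ratio.
- Theorem 2 modifies the surrogate so that the error decays geometrically in $k$ at every step size, including those at which the Taylor series of the return diverges.
- Theorem 3 gives matching lower bounds, both for polynomial surrogates and for arbitrary sample-based estimators.

As a consequence, the worst-case constraint violation of a CPO-type update can be made of arbitrarily high order in the step size.

## 2. Related Work

Bounds for the linear surrogate were developed by Kakade and Langford (2002), Pirotta et al. (2013), Schulman et al. (2015) and Achiam et al. (2017). Zhang and Ross (2021) and Dai and Gluzman (2021) replace a horizon factor with a mixing coefficient. H. Li et al. (2022) give a penalty in the expected KL-divergence. Y. Li et al. (2025) and Qi et al. (2026) improve the horizon dependence for sequence generation. All of these keep a surrogate of degree one.

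The closest work to ours is that of Tang, Valko and Munos (2020), who introduced Taylor expansions of the return as surrogates. With $\Delta_{\max}=\max_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1$, their bound assumes $\Delta_{\max}<(1-\gamma)/\gamma$ and gains a factor $\gamma\Delta_{\max}/(1-\gamma)$ per degree.

Tomczak et al. (2019) and Yoon et al. (2026) study other surrogates that lie between the linear one and full importance sampling (Precup et al., 2000). Hu and Wager (2023) obtain minimax rates for partial-history importance weighting under mixing and uniformly bounded ratios.

To our knowledge, no earlier bound reaches arbitrary order with an averaged penalty, or comes with a matching lower bound at every degree.

## 3. Preliminaries

We consider an MDP with finite state and action sets, reward $R(s,a,s')$, transition kernel $P$, start distribution $\mu$ and discount $\gamma\in(0,1)$. No constant below depends on the number of states or actions. We write $J(\pi)$ for the expected discounted return, $V^\pi$ and $A^\pi$ for the value and advantage functions, and $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s\mid\pi)$. A constrained MDP also has costs $C_i$, whose discounted returns $J_{C_i}$ must not exceed limits $d_i$.

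We assume that $\pi'(a|s)=0$ whenever $\pi(a|s)=0$, which the importance ratio in the theorem of Achiam et al. also requires. For any critic $f:S\to\mathbb R$, we use their notation
$$\delta_f(s,a,s')=R(s,a,s')+\gamma f(s')-f(s),\qquad \epsilon_f^{\pi'}=\max_s\big|\mathrm E_{a\sim\pi',\,s'\sim P}[\delta_f(s,a,s')]\big|.$$
Along a trajectory of $\pi$, put
$$\rho_t=\frac{\pi'(a_t|s_t)}{\pi(a_t|s_t)},\qquad x_t=\rho_t-1,\qquad \delta_t=\delta_f(s_t,a_t,s_{t+1}).$$

Our penalties use the average Pearson–Vajda divergences
$$\bar D_k(\pi'\|\pi)=\mathop{\mathrm E}_{s\sim d^\pi,\,a\sim\pi}\left|\frac{\pi'(a|s)}{\pi(a|s)}-1\right|^k .$$
Thus $\bar D_1=2\,\mathrm E_{s\sim d^\pi}[D_{TV}(\pi'\|\pi)[s]]$, and $\bar D_2$ is the average $\chi^2$-divergence.

## 4. Higher-Order Constrained Policy Optimization

Expand the importance weight of the first $t$ actions in elementary symmetric polynomials:
$$W_t=\prod_{i<t}(1+x_i)=\sum_{j\ge0}\sigma_{j,t},\qquad \sigma_{j,t}=\sum_{0\le i_1<\dots<i_j<t}x_{i_1}\cdots x_{i_j},\qquad\sigma_{0,t}=1.$$
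Let $W_t^{(k)}=\sum_{j<k}\sigma_{j,t}$, and write $t\wedge n=\min(t,n)$. For a degree $k\ge1$ and a cutoff $n\in\{0,1,\dots,\infty\}$, define the surrogate and its error by
$$L^{k,n}_{\pi,f}(\pi')=(1-\gamma)\mathop{\mathrm E}_{\tau\sim\pi}\sum_{t\ge0}\gamma^t\big(W^{(k)}_{t\wedge n}\,\rho_t-1\big)\delta_t, \tag{1}$$
$$\mathrm{Err}^{k,n}=J(\pi')-J(\pi)-\frac{L^{k,n}_{\pi,f}(\pi')}{1-\gamma}.$$
The surrogate is a polynomial of degree at most $k$ in the entries of $\pi'$, and it vanishes at $\pi'=\pi$. For $k=1$ it is the surrogate $L_{\pi,f}$ of Achiam et al.

### 4.1 Policy Performance Bounds

Our first result needs no cutoff. The theorems are proved in the appendix.

**Theorem 1.** *Let $c_1=1$, and let $c_k=2(1+\sqrt k)\,10^{k/2}$ for $k\ge2$. For every integer $k\ge1$, every $f$, and all policies $\pi,\pi'$,*
$$\left|J(\pi')-J(\pi)-\frac{L^{k,\infty}_{\pi,f}(\pi')}{1-\gamma}\right|\le\frac{c_k\,\gamma\,\epsilon_f^{\pi'}}{(1-\gamma)^{1+\max(1,\,k/2)}}\;\bar D_k(\pi'\|\pi). \tag{2}$$

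The case $k=1$ is exactly Theorem 1 of Achiam et al. All degrees hold simultaneously, so the intersection of the resulting intervals is always contained in theirs. Each further degree raises the order in the step size by one and costs at most half a power of the horizon.

For an illustration, take $\gamma=0.995$ and $|\pi'/\pi-1|=0.01$ everywhere. In units of $\epsilon_f^{\pi'}/(1-\gamma)$, the bound for $k=1$ is $1.99$, against a trivial bound of $2$. The condition of Tang et al. fails here. The bound (2) is below $0.06$ for $k=6$ and below $0.003$ for $k=10$.

With the exact critic, the penalty can be written so that $\pi'$ enters only through an average.

**Corollary 1.** *For $f=V^\pi$ and $k\ge2$,*
$$|\mathrm{Err}^{k,\infty}|\le\frac{c_{k+1}\max_{s,a}|A^\pi(s,a)|}{(1-\gamma)^{(k+3)/2}}\;\bar D_{k+1}(\pi'\|\pi).$$

This error is $O(\|\pi'-\pi\|^{k+1})$. Hence $J(\pi)+L^{k,\infty}_{\pi,V^\pi}/(1-\gamma)$ is the Taylor polynomial of $J$ at $\pi$ of degree $k$.

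### 4.2 Trust Regions of Any Radius

Taylor polynomials can fail once the step exceeds order $\sqrt{1-\gamma}$. Consider a walk on a cycle of length $N$, started at $0$, with actions $\pm1$ and reward $\cos(\phi s)$, where $\phi=2\pi/N$. The policy with mean action $z$ has return
$$\operatorname{Re}\,(1-\gamma\cos\phi-i\gamma z\sin\phi)^{-1}.$$
Its series at $z=0$ has radius $(1-\gamma\cos\phi)/(\gamma\sin\phi)$. This is $O(\sqrt{1-\gamma})$ when $\phi$ is of order $\sqrt{1-\gamma}$.

The cutoff removes this obstruction. For a radius $\alpha>0$, define
$$\theta=\frac{\alpha^2}{1-\gamma},\qquad \omega_k(u)=\Big(\frac u{1+u}\Big)^{k/2},\qquad 
n=\begin{cases}\infty&\text{if }40\theta\le1,\\ \lfloor k/(80\alpha^2)\rfloor&\text{if }40\theta>1\text{ and }k\ge80\theta,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

**Theorem 2.** *Let $k\ge2$ and $\alpha>0$, and choose $n$ by (3). For every $f$ and all policies with $\bar D_k(\pi'\|\pi)\le\alpha^k$,*
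$$|\mathrm{Err}^{k,n}|\le\frac{6\,\epsilon_f^{\pi'}}{1-\gamma}\;\omega_k(40\theta).$$

Taking $\alpha\ge\max|\pi'/\pi-1|$ shows that the error tends to zero geometrically in $k$ for every pair of policies.

### 4.3 Lower Bounds

The function $\omega_k$ gives the correct joint dependence on degree, radius and horizon, in two senses.

**Theorem 3.** *Let $\gamma\ge1/2$ and $0<\alpha\le1/2$. In both parts, the MDPs have two actions, $\pi$ is uniform, and $f=V^\pi=0$.*

*(a) For every $k\ge1$ there is an MDP with the following property. For every polynomial $p$ of degree at most $k$ in the entries of $\pi'$, some policy with $|\pi'/\pi-1|\equiv\alpha$ and $\epsilon_f^{\pi'}=\alpha$ satisfies*
$$|J(\pi')-J(\pi)-p(\pi')|\ge\frac{\epsilon_f^{\pi'}}{2(1-\gamma)}\;\omega_k(\theta/50000).$$

*(b) For every $k\ge2$ there are two MDPs, differing only in their rewards, and a policy $\pi'$ with $\bar D_k(\pi'\|\pi)\le\alpha^k$ and $\epsilon_f^{\pi'}=\max|\delta_f|=1$, with the following property. Every estimator $\hat\Delta$ based on $M\le2^{1/(1-\gamma)}$ independent trajectories of $\pi$, with their rewards, satisfies in one of the two MDPs*
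$$\mathrm E\big|\hat\Delta-(J(\pi')-J(\pi))\big|\ge\frac{\epsilon_f^{\pi'}}{40(1-\gamma)}\;\omega_k(\theta/512).$$

In (a), the polynomial may be chosen with full knowledge of the MDP. The case $k=1$ is the limit on linear surrogates stated in the introduction. For $k\ge2$, it shows that the horizon exponent in (2) cannot be lowered. Part (b) also covers methods that are not polynomial, such as clipped or unclipped importance sampling.

**Corollary 2.** *Let $\gamma\ge1/2$, $0<\alpha\le1/2$ and $0<\eta\le1/4$. The least degree $k\ge1$ at which polynomial surrogates can guarantee error at most $\eta\,\epsilon_f^{\pi'}/(1-\gamma)$ on $\{|\pi'/\pi-1|\le\alpha\}$, in all MDPs, is*
$$\Theta\!\left(1+\frac{\log(1/\eta)}{\log(1+1/\theta)}\right).$$

*Proof.* Solve the bounds of Theorems 2 and 3(a) for $k$, and use $\log(1+Cy)\le C\log(1+y)$ for $C\ge1$. ∎

### 4.4 Trust Region Optimization for Constrained MDPs

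Fix $k\ge2$ and $\alpha$, and choose $n$ by (3). Let $L$ and $L_{C_i}$ be the surrogates (1) for the reward and the costs, with any critics. Over a policy class containing $\pi$, consider the update
$$\pi^+\in\arg\max_{\pi'}L(\pi')\quad\text{s.t.}\quad J_{C_i}(\pi)+\frac{L_{C_i}(\pi')}{1-\gamma}\le d_i\ \ \forall i,\qquad \bar D_k(\pi'\|\pi)\le\alpha^k. \tag{4}$$

**Proposition 1** (Worst-Case Violation and Degradation). *Let $\epsilon$ and $\epsilon_{C_i}$ denote $\epsilon_f^{\pi^+}$ for the reward and for $C_i$. Then*
$$J_{C_i}(\pi^+)\le d_i+\frac{6\,\epsilon_{C_i}}{1-\gamma}\,\omega_k(40\theta).$$
*If $\pi$ satisfies the constraints, then also $J(\pi^+)\ge J(\pi)-6\epsilon\,\omega_k(40\theta)/(1-\gamma)$.*

*Proof.* For the first claim, apply Theorem 2 to $C_i$. For the second, $\pi$ is feasible in (4), so $L(\pi^+)\ge L(\pi)=0$. Now apply Theorem 2 to the reward. ∎

The average KL-divergence is at most $\bar D_2\le\bar D_k^{2/k}$. Our trust region therefore lies inside that of CPO with KL radius $\alpha^2$. There, the guarantee of Achiam et al. has $\sqrt2\gamma\alpha/(1-\gamma)$ in place of $6\,\omega_k(40\theta)$.

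Some tightening of the trust region is unavoidable. By Theorem 3(b) with $k=2$, an average KL constraint alone leaves a normalized estimation error of order at least $\min(1,\theta)$.

## 5. Practical Implementation

The weights in (1) cost $O(k)$ operations per time step, through the recursion
$$\sigma_{j,t+1}=\sigma_{j,t}+x_t\,\sigma_{j-1,t}. \tag{5}$$
A $k$-th moment constraint does not bound their variance in general, but they can be clipped at almost no cost in bias. Let $\tilde W_t$ be the projection of $W^{(k)}_{t\wedge n}$ onto $[0,\sqrt k\,e^k]$. Let $\hat\Delta$ be the average of $\sum_t\gamma^t(\tilde W_t\rho_t-1)\delta_t$ over $M$ independent trajectories of $\pi$.

**Proposition 2** (Estimation Error). *Under the hypotheses of Theorem 2, with $\alpha\le1$,*
$$\mathrm E\big|\hat\Delta-(J(\pi')-J(\pi))\big|\le\frac1{1-\gamma}\left(7\,\epsilon_f^{\pi'}\,\omega_k(40\theta)+\max|\delta_f|\;e^k\sqrt{3k/M}\right).$$

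For fixed $k$ and $\theta$, the rate in Theorem 3(b) is thus attained with a number of trajectories that does not depend on the horizon or on the size of the MDP.

## 6. Connections to Prior Work

For $f=V^\pi$ and $n=\infty$, our surrogates are the Taylor surrogates of Tang et al. (2020). Our contributions are the averaged remainder bound, the convergence at every radius, and the lower bounds. When the ratio deviations are all of order $\alpha$, the factor gained per degree improves from order $\alpha/(1-\gamma)$ to order $\alpha/\sqrt{1-\gamma}$. Their bound can still be smaller when $\pi'$ changes rare actions by large factors.

Several of our tools have precedents. Elementary symmetric polynomials have been bounded through low-order ones by Gopalan and Yehudayoff (2014) and Tao (2023). Carlen and Krée (1991) bound the moments of their continuous-time analogues. Weight clipping is standard (Ionides, 2008; Bottou et al., 2013). Heilman et al. (2017) use codes to build functions with no low-degree part. Theorem 3(b) combines the usual two-point method with a combination lock.

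The step that makes an averaged penalty possible is one-sided. The remainder $W_t-W_t^{(k)}$ can be exponentially large, but it has mean zero, so only its negative part needs a bound. Since $W_t\ge0$, that part grows only polynomially.

## 7. Discussion

The bound behind CPO is the first member of a family, in which a trust region on the $k$-th moment of the policy ratio supports a guarantee of order $k$. We determined the optimal error for every $k\ge2$, up to absolute constants in the prefactor and in the argument of $\omega_k$. Those constants are far apart, and the sharp ones remain open.

The improvement requires whole on-policy trajectories rather than single transitions. Proposition 1 assumes exact expectations, and Proposition 2 concerns a fixed candidate policy. We have not evaluated the update (4) experimentally.

## 8. Appendix

### 8.1 Proof of the Policy Performance Bounds

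#### 8.1.1 Preliminaries

Expectations are over a trajectory of $\pi$ and an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. We write $\|\cdot\|_p$ for the corresponding $L^p$ norm. Since $s_T\sim d^\pi$ and $\Pr(T>i)=\gamma^{i+1}$,
$$\mathrm E|x_T|^k=\bar D_k,\qquad \sum_{i\ge0}\mathrm E\big|x_i\mathbf 1_{T>i}\big|^k=\frac{\gamma}{1-\gamma}\bar D_k. \tag{6}$$
The $x_t$ are bounded, satisfy $x_t\ge-1$, and have mean zero given $(s_0,a_0,\dots,s_t)$. By (5), $\mathrm E\,\sigma_{j,t}=0$ for $j\ge1$, so
$$\mathrm E\,W_t=\mathrm E\,W_t^{(k)}=1. \tag{7}$$

We use the following inequality (Rio, 2009, Proposition 2.1; for $p=2$ it is an identity). If $p\ge2$, $X,Y\in L^p$ and $\mathrm E[Y\mid X]=0$, then
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2. \tag{8}$$

**Lemma 1.** *For all $k$ and $n$,*
$$(1-\gamma)\,\mathrm{Err}^{k,n}=\mathrm E\big[(W_T-W^{(k)}_{T\wedge n})\rho_T\delta_T\big],\qquad |\mathrm{Err}^{k,n}|\le\frac{\epsilon_f^{\pi'}}{1-\gamma}\,\mathrm E\big|W_T-W^{(k)}_{T\wedge n}\big|.$$

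*Proof.* The terms involving $f$ telescope, so under either policy the mean of $\sum_t\gamma^t\delta_t$ is its return minus $\mathrm E_\mu f$. The likelihood ratio of $(s_0,a_0,\dots,a_t,s_{t+1})$ under $\pi'$ relative to $\pi$ is $W_t\rho_t$. Hence
$$(1-\gamma)(J(\pi')-J(\pi))=\mathrm E[(W_T\rho_T-1)\delta_T].$$
Subtracting (1) gives the identity. Given $T=t$ and $(s_0,a_0,\dots,s_t)$, both weights are determined, and the conditional mean of $\rho_t\delta_t$ is at most $\epsilon_f^{\pi'}$ in absolute value. ∎

#### 8.1.2 Main Results

We start with a deterministic inequality. Fix $k\ge2$ and put
$$X_t=\sum_{i<t}x_i,\qquad Y_t=\sum_{i<t}x_i^2,\qquad Z_t=e\,\frac{|X_t|}k+\sqrt{\frac{e\,Y_t}{k}}.$$

**Lemma 2.** *On every trajectory,*
$$W_t^{(k)}-W_t\le(1+\sqrt k)\,Z_t^k,\qquad |W_t^{(k)}|\le\sqrt k\,\max(e,Z_t)^k.$$

*Proof.* We drop the index $t$. If $Y=0$, both weights equal $1$ and the claims hold. Otherwise let $\xi=|X|/k$ and $\zeta=\sqrt{Y/k}>0$. For complex $z$, define
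$$g(z)=\prod_i(1+zx_i)=\sum_j\sigma_jz^j,\qquad g_k(z)=\sum_{j<k}\sigma_jz^j.$$
We have
$$|1+zx|^2=1+2x\operatorname{Re}z+|z|^2x^2\le\exp(2x\operatorname{Re}z+|z|^2x^2).$$
Multiplying over $i$ shows that on the circle $|z|=r$,
$$|g(z)|\le\Phi(r):=\exp\big(k(r\xi+r^2\zeta^2/2)\big).$$
Parseval's identity gives $\sum_j\sigma_j^2r^{2j}\le\Phi(r)^2$. By Cauchy–Schwarz,
$$\sum_{j<k}|\sigma_j|r^j\le\sqrt k\,\Phi(r)\qquad\text{for every }r>0. \tag{9}$$

Now take $r=1/(\xi+\zeta)$ and $u=r\xi\in[0,1]$, so that $r\xi+r^2\zeta^2/2=(1+u^2)/2$. Convexity gives $e^{(1+u^2)/2}\le ue+(1-u)\sqrt e$. Therefore
$$r^{-k}\Phi(r)\le(e\xi+\sqrt e\,\zeta)^k=Z^k.$$

Suppose that $r\le1$. Then (9) gives
$$|W^{(k)}|\le r^{-k}\sum_{j<k}|\sigma_j|r^j\le\sqrt k\,Z^k.$$
Both claims follow, because $W\ge0$.

Suppose that $r>1$. The function $(g(z)-g_k(z))/z^k$ is a polynomial. By (9), its modulus on $|z|=r$ is at most $(1+\sqrt k)\,r^{-k}\Phi(r)$. The maximum principle, applied at $z=1$, gives $|W-W^{(k)}|\le(1+\sqrt k)Z^k$. Also $\xi+\zeta<1$, so (9) at radius $1$ gives $|W^{(k)}|\le\sqrt k\,\Phi(1)\le\sqrt k\,e^k$. ∎

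By (7), the difference $W^{(k)}_{T\wedge n}-W_{T\wedge n}$ has mean zero. Its $L^1$ norm is therefore twice the mean of its positive part, and Lemma 2 yields
$$\mathrm E\big|W_{T\wedge n}-W^{(k)}_{T\wedge n}\big|\le2(1+\sqrt k)\,\mathrm E\,Z_{T\wedge n}^k. \tag{10}$$
The next lemma bounds this moment by the average divergence.

**Lemma 3.** *Let $k\ge2$, $\bar D_k\le\alpha^k$ and $\theta=\alpha^2/(1-\gamma)$. Then*

1. *$\mathrm E\,Z_T^k\le\gamma\,(10\theta)^{k/2}$;*
2. *$\mathrm E\,Z_{T\wedge n}^k\le(20n\alpha^2/k)^{k/2}$ for every integer $n\ge\gamma/(1-\gamma)$.*

*Proof.* Since $(e+\sqrt e)^2<20$, the triangle inequality shows that, at any random time,
$$\|X\|_k^2\le kv\ \text{ and }\ \|Y\|_{k/2}\le v\quad\Longrightarrow\quad\mathrm E\,Z^k\le(20v/k)^{k/2}. \tag{11}$$

For part 1, all norms below are finite because the $x_i$ are bounded. Since $X_0=Y_0=0$ and $T$ is geometric,
$$\|X_T\|_k^2=\gamma^{2/k}\|X_{T+1}\|_k^2,\qquad\|Y_T\|_{k/2}=\gamma^{2/k}\|Y_{T+1}\|_{k/2}.$$
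We have $\mathrm E[x_T\mid X_T]=0$. So (8), the triangle inequality and (6) give
$$\|X_{T+1}\|_k^2\le\|X_T\|_k^2+k\alpha^2,\qquad\|Y_{T+1}\|_{k/2}\le\|Y_T\|_{k/2}+\alpha^2.$$
By concavity, $1-\gamma^{2/k}\ge2(1-\gamma)/k$. Solving these relations shows that the hypothesis of (11) holds at time $T$ with $v=\gamma^{2/k}k\theta/2$. This proves part 1.

For part 2, put $y_i=x_i\mathbf 1_{T>i}$. These are martingale differences, because $T$ is independent of the trajectory. Moreover $X_{T\wedge n}=\sum_{i<n}y_i$ and $Y_{T\wedge n}=\sum_{i<n}y_i^2$. By repeated use of (8) and the triangle inequality, the hypothesis of (11) holds with $v=\sum_{i<n}\|y_i\|_k^2$. Hölder's inequality and (6) give
$$v\le n^{1-2/k}\Big(\frac{\gamma\,\alpha^k}{1-\gamma}\Big)^{2/k}\le n\alpha^2.\qquad∎$$

**Proof of Theorem 1.** For $k\ge2$, take $\alpha^k=\bar D_k$. By (10) and Lemma 3,
$$\mathrm E|W_T-W_T^{(k)}|\le\frac{c_k\,\gamma\,\bar D_k}{(1-\gamma)^{k/2}}. \tag{12}$$
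For $k=1$, write $W_t-1=\sum_{i<t}x_i\prod_{i<l<t}\rho_l$. Each product is nonnegative and has mean one given the trajectory through $a_i$. Thus $\mathrm E|W_T-1|\le\gamma\bar D_1/(1-\gamma)$ by (6). In both cases, Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** For $f=V^\pi$, conditioning on the trajectory through $a_T$ replaces $\delta_T$ by $A^\pi(s_T,a_T)$ in Lemma 1. The recursion (5) gives $W^{(k+1)}_{T+1}=W_T^{(k)}\rho_T+\sigma_{k,T}$. Also $\mathrm E[\sigma_{k,T}A^\pi(s_T,a_T)]=0$, since advantages have mean zero under $\pi$. Hence
$$(1-\gamma)\,\mathrm{Err}^{k,\infty}=\mathrm E\big[(W_{T+1}-W^{(k+1)}_{T+1})A^\pi(s_T,a_T)\big].$$
The two weights agree at time $0$, so $\mathrm E|W_{T+1}-W^{(k+1)}_{T+1}|=\gamma^{-1}\mathrm E|W_T-W_T^{(k+1)}|$. Now apply (12) at degree $k+1$. ∎

**Proof of Theorem 2.** Let $u=40\theta$ and $\omega=\omega_k(u)$. We use three elementary facts:
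$$2(1+\sqrt k)\le3\cdot2^{k/2},\qquad\omega\ge\big(\min(u,1)/2\big)^{k/2},\qquad\omega\ge e^{-k/(2u)}.$$
By Lemma 1, it suffices to show that $\mathrm E|W_T-W^{(k)}_{T\wedge n}|\le6\omega$ in each case of (3).

*Case $u\le1$.* Here $n=\infty$. By Lemma 3, the right side of (10) is at most $3(u/2)^{k/2}\le3\omega$.

*Case $u>1$ and $k\ge80\theta$.* Here $k/(80\alpha^2)\ge1/(1-\gamma)$, so $n\ge\gamma/(1-\gamma)$. Lemma 3 gives $\mathrm E\,Z^k_{T\wedge n}\le2^{-k}$, so the right side of (10) is at most $3\cdot2^{-k/2}\le3\omega$. In addition, by (7),
$$\mathrm E|W_T-W_{T\wedge n}|\le2\Pr(T>n)=2\gamma^{n+1}\le2e^{-k/(80\theta)}\le2\omega.$$
The total is at most $5\omega$.

*Case $u>1$ and $k<80\theta$.* Here $n=0$ and $\omega\ge1/e$, so $\mathrm E|W_T-1|\le2\le6\omega$. ∎

**Proof of Proposition 2.** Put $B=\sqrt k\,e^k$. Since $W_T\ge0$,
$$|W_T-\tilde W_T|\le|W_T-W^{(k)}_{T\wedge n}|+(W^{(k)}_{T\wedge n}-B)_+.$$
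The last term vanishes if $n=0$. Otherwise Lemma 2 bounds its mean by $\sqrt k\,\mathrm E\,Z^k_{T\wedge n}$. This is at most half the right side of (10), and hence at most $3\omega/2$. As in Lemma 1, the bias of $\hat\Delta$ is at most $7\epsilon_f^{\pi'}\omega/(1-\gamma)$.

Next, $\mathrm E\rho_T^2=1+\bar D_2\le2$, so $\mathrm E(\tilde W_T\rho_T-1)^2\le2B^2+1\le3B^2$. By Jensen's inequality, the contribution of one trajectory has second moment at most $3B^2\max|\delta_f|^2/(1-\gamma)^2$. Adding the standard deviation of the average to the bias proves the claim. ∎

### 8.2 Proof of the Lower Bounds

#### 8.2.1 Preliminaries

The actions are $a=\pm1$, the policy $\pi$ is uniform, and $\pi'(a|s)=(1+az_s)/2$. We call $z_s$ the *tilt* at $s$. It is the mean action under $\pi'$, and $|\pi'/\pi-1|=|z_s|$. All rewards have the form $G(s)\,a$, so $V^\pi=0$.

By concavity of the logarithm,
$$1-y\ge4^{-y}\quad(0\le y\le1/2),\qquad\text{and in particular}\quad\gamma\ge4^{-(1-\gamma)}. \tag{13}$$
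We also use Hoeffding's inequality: the average of $m$ independent signs exceeds its mean by $y>0$ or more with probability at most $e^{-my^2/2}$, and likewise from below.

#### 8.2.2 Polynomial Surrogates

**Proof of Theorem 3(a).** The states are the action sequences of length at most $Nm$, with $N$ and $m$ chosen below. The process starts at the empty sequence and appends each action until it reaches a leaf, which is absorbing. The function $G$ vanishes off the leaves, and $\max|G|=1$.

Divide the first $Nm$ steps into $N$ blocks of length $m$, and let $\Sigma_i$ be the sum of the actions in block $i$. For $v\in\{\pm1\}^N$ and $v_0=\pm1$, let $\pi'$ have tilt $\alpha v_i$ in block $i$ and tilt $\alpha v_0$ at the leaves. Then $\epsilon_f^{\pi'}=\alpha$ and
$$J(\pi')-J(\pi)=\frac{\alpha\,\gamma^{Nm}}{1-\gamma}\,v_0F(v),$$
where $F(v)$ is the mean of $G$ at the leaf reached by $\pi'$.

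On these policies, $p$ is a polynomial of degree at most $k$ in $(v_0,v)$. So $p(1,v)-p(-1,v)$ has degree less than $k$ in $v$. Suppose that $h:\{\pm1\}^N\to\mathbb R$ satisfies $\sum_v|h(v)|=1$ and is orthogonal to all polynomials of degree less than $k$. Summing the error against $v_0h(v)/2$ eliminates $p$ and gives
$$\max_{v_0,v}|J(\pi')-J(\pi)-p(\pi')|\ge\frac{\alpha\,\Lambda}{1-\gamma},\qquad\Lambda:=\gamma^{Nm}\sum_vh(v)F(v). \tag{14}$$
We give two choices of $(N,m,G,h)$. Neither depends on $p$.

*Parity.* Take
$$N=k,\qquad m=\big\lfloor\min\{(1-\gamma)^{-1},\alpha^{-2}\}\big\rfloor,\qquad G=\prod_i\operatorname{sgn}\Sigma_i,\qquad h(v)=2^{-k}\prod_iv_i,$$
with $\operatorname{sgn}0=0$. The minimum is at least $2$, so $m\alpha^2\ge\frac23\min(\theta,1)$. By independence of the blocks, $\Lambda=(\gamma^mb)^k$, where $b$ is the mean of $\operatorname{sgn}\Sigma_1$ under tilt $\alpha$.

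The likelihood ratio of that block is $(1-\alpha^2)^{m/2}\exp(\Sigma_1\operatorname{artanh}\alpha)$. By symmetry under $\pi$,
$$b=(1-\alpha^2)^{m/2}\,\mathrm E_\pi\sinh\big(|\Sigma_1|\operatorname{artanh}\alpha\big)\ge\frac\alpha2\,\mathrm E_\pi|\Sigma_1|\ge\frac\alpha2\sqrt{m/3}.$$
The first inequality uses (13) and $m\alpha^2\le1$. The second is Hölder's inequality, with $\mathrm E_\pi\Sigma_1^2=m$ and $\mathrm E_\pi\Sigma_1^4\le3m^2$. Since $\gamma^m\ge1/4$,
$$\Lambda\ge\big(\min(\theta,1)/288\big)^{k/2}. \tag{15}$$

*A code.* Take $N=40k$ and $m=\lceil7/\alpha^2\rceil\le8/\alpha^2$. Following the Gilbert–Varshamov argument, let $\mathcal C\subset\{\pm1\}^N$ be a maximal set with pairwise Hamming distances greater than $N/4$. The balls of radius $N/4$ around its points cover the cube. By Hoeffding's inequality, each ball has at most $2^Ne^{-N/8}$ points. Hence
$$|\mathcal C|\ge e^{5k}>(40e)^k\ge\sum_{j<k}\binom Nj.$$
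The last sum is the dimension of the space of polynomials of degree less than $k$ on the cube. So some nonzero $h$ supported on $\mathcal C$ is orthogonal to all of them, and we normalize it to have $\sum_v|h(v)|=1$.

At each leaf, form the vector of signs of the $\Sigma_i$ and let $\hat v$ be a nearest point of $\mathcal C$, breaking all ties arbitrarily. Set $G=1$ if $h(\hat v)\ge0$, and $G=-1$ otherwise.

Under $v\in\mathcal C$, each sign differs from $v_i$ with probability at most $e^{-7/2}<1/32$. By Markov's inequality, with probability at least $3/4$ at most $N/8$ signs differ, and then $\hat v=v$. Thus $h(v)F(v)\ge|h(v)|/2$. Since $Nm\le320k/\alpha^2$, (13) gives
$$\Lambda\ge\tfrac12\,2^{-640k/\theta}. \tag{16}$$

*Conclusion.* Let $u=\theta/50000$. If $u\le1/288$, then (15) gives $\Lambda\ge u^{k/2}\ge\omega_k(u)$. Otherwise, use $\log_2(1+y)\ge y/36$ on $[0,288]$, with $y=1/u$, to get
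$$\omega_k(u)\le2^{-k/(72u)}\le2^{-640k/\theta}.$$
Then (16) gives $\Lambda\ge\omega_k(u)/2$. In either case, (14) proves the claim. ∎

#### 8.2.3 Arbitrary Estimators

The construction lets $\pi'$ depart further from $\pi$ at states that $\pi$ visits more rarely, where the average divergence charges less for doing so.

**Proof of Theorem 3(b).** Put
$$\theta_0=\max(\theta,256),\qquad\alpha_0=\sqrt{(1-\gamma)\theta_0},\qquad q=(\alpha/\alpha_0)^k\le1,\qquad z_\ell=2^{\ell-2}\alpha_0\quad(\ell\ge1).$$
Let $m\ge0$ be the number of indices $\ell$ with $z_\ell<1$. There is an absorbing dead state with tilt $0$. The process starts there with probability $1-q$, and otherwise starts in stage $1$.

- Stage $\ell\le m$ has tilt $z_\ell$ and lasts $n_\ell=\lceil8\ell k/z_\ell^2\rceil$ steps. Its states record the elapsed time and the running sum of actions. The process advances to the next stage if the average action is at least $z_\ell/2$, and otherwise moves to the dead state.
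- Stage $m+1$ has tilt $1\le z_{m+1}$. It consists of a chain of $K=\lceil(1-\gamma)^{-1}\rceil+1$ states followed by an absorbing goal. In the chain, action $+1$ advances and action $-1$ leads to the dead state.

Rewards vanish except at the goal, where the reward is $a$ in one MDP and $-a$ in the other. Thus $\epsilon_f^{\pi'}=\max|\delta_f|=1$ in both.

*The divergence.* By Hoeffding's inequality, $\pi$ passes stage $\ell\le m$ with probability at most $e^{-\ell k}$, and $\pi'$ fails it with probability at most $e^{-\ell k}$. The $d^\pi$-mass of stage $\ell$ is at most the probability of reaching it, which is at most $qe^{-(\ell-1)k}$. For $k\ge2$, it follows that
$$\bar D_k\le\sum_{\ell\ge1}q\,e^{-(\ell-1)k}z_\ell^k=\frac{2^{-k}\alpha^k}{1-(2/e)^k}\le\alpha^k.$$

*The returns.* The policy $\pi'$ reaches the goal with probability at least $q(1-\sum_{\ell\ge1}e^{-2\ell})\ge5q/6$. It does so at time $K+\sum_{\ell\le m}n_\ell$, where
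$$\sum_{\ell\le m}n_\ell\le\sum_{\ell\ge1}\frac{9\ell k}{z_\ell^2}=\frac{64k}{\alpha_0^2}.$$
By (13), $\gamma^K\ge\gamma^2/4\ge1/16$. So the two values of $J(\pi')-J(\pi)$ are $\pm\Delta$, with
$$\Delta\ge\frac{5}{96(1-\gamma)}\;q\,2^{-128k/\theta_0}.$$

If $\theta\le256$, then $q\,2^{-128k/\theta_0}=(\theta/512)^{k/2}\ge\omega_k(\theta/512)$. If $\theta>256$, then $q=1$. In that case, $\log_2(1+y)\ge y/2$ on $[0,2]$, with $y=512/\theta$, gives $2^{-128k/\theta}\ge\omega_k(\theta/512)$.

*The data.* Couple the two MDPs so that they produce the same states and actions, and give the estimator the same internal randomness in both. With probability at least $1-M2^{-K}\ge1/2$, no trajectory of $\pi$ reaches the goal. On this event the observed rewards agree, so the two estimates agree too.

Since $|\hat\Delta-\Delta|+|\hat\Delta+\Delta|\ge2\Delta$, the two expected errors sum to at least $\Delta$. One of them is therefore at least
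$$\frac\Delta2\ge\frac{\omega_k(\theta/512)}{40(1-\gamma)}.\qquad∎$$
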